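# Symmetric Regression Estimators Consistent for Arbitrary Processes Require Continuity in Some Totally Bounded Metric

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let noisy real labels be observed along an arbitrary process $X_1,X_2,\ldots$, and let the regression function be estimated at the current point. Kulkarni, Posner, and Sandilya achieved consistency for continuous functions and totally bounded processes. We prove a converse. A class of bounded Borel functions admits a consistent estimator that is symmetric in the past observations if and only if one totally bounded metric, not necessarily the given one, makes all its members uniformly continuous. Gaussian noise of any positive variance suffices for necessity. On $\mathbb R^d$, a symmetric shift-invariant estimator fails for *each* discontinuous bounded Borel function along some bounded sequence. Estimators that use the order of the data can do strictly more. We characterize the classes they can handle, show that a nearest neighbor rule with a metric learned from the unlabeled points always suffices, and show that the gain is confined to null sets.**

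***Index Terms*—Arbitrary random processes, consistency, converse theorems, nearest neighbor estimate, nonparametric regression, permutation invariance.**

## I. Introduction

Let $X_1,X_2,\ldots$ be sampling points about which nothing statistical is known, and let $Y_i$ be a noisy label with conditional mean $m(X_i)$. At time $n$ we must estimate $m(X_n)$ from the earlier pairs. Kulkarni, Posner, and Sandilya [11] gave nearest neighbor (NN) and kernel estimators whose conditional mean squared error tends to zero for every totally bounded process and every continuous $m$ on a complete separable metric space. We ask how far continuity can be weakened.

Earlier results that dispense with continuity use a different criterion or exclude noise. For independent and identically distributed (i.i.d.) data, Stone [14] obtained universal consistency of the unconditional risk. Time-average loss was studied for arbitrary sampling in [10], and for discontinuous targets under restrictions on the process in [2], [3], [6], [9]. For noiseless binary labels, guarantees of finitely many mistakes are described by Littlestone's dimension and trees [5], [12], [13], [15]. In noiseless language identification, a learner loses nothing by disregarding the order of its data [8]. We know of no earlier converse for the noisy, current-point criterion of [11].

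In this correspondence, we consider classes of bounded Borel functions. We show that an estimator which disregards the order of the data can be consistent only if the class satisfies the hypothesis of [11] in some metric. This is so even though the likelihood does not depend on the order. Using the order, one can also handle discontinuities on unknown algebraic sets. The lower bounds need only Gaussian noise of known variance. Section II gives the definitions, Section III proves the converse, and Section IV characterizes what order-dependent estimators can do. Section V shows that their advantage is confined to null sets and, for uniformly bounded classes, disappears if the number of inaccurate estimates must be bounded in advance.

## II. Formulation

Let $\mathcal X$ be a Borel subset of a complete separable metric space. Let $\mathcal M$ be any class of bounded real Borel functions on $\mathcal X$, and write $\|\cdot\|$ for the supremum norm. We retain the first two assumptions of [11].

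(A0) Given the process, the labels are independent, and $Y_i$ has distribution $F(\cdot\,|X_i)$.

(A1) $\kappa=\sup_x E[Y^2|X=x]<\infty$.

An *estimator* is a sequence of Borel maps $\hat m_n(x)=\hat m_n(x;(x_i,y_i)_{i<n})$. It is *symmetric* if it is unchanged by permuting the pairs $(x_i,y_i)$. On $\mathbb R^d$, it is *shift invariant* if it is unchanged by adding the same vector to $x$ and all the $x_i$. Put

$$R_n=E\left[|\hat m_n(X_n)-m(X_n)|^2\,\middle|\,X_1,\ldots,X_n\right].$$

The estimator is *consistent for $\mathcal M$* if $R_n\to0$ almost surely (a.s.) for every process in $\mathcal X$, whenever (A0) and (A1) hold and $m\in\mathcal M$. By (A0), it is equivalent to require this for every deterministic sequence.

By a *metric* we mean a Borel pseudometric on $\mathcal X$, which need not generate the original topology. A function is uniformly continuous in a totally bounded metric exactly when it extends continuously to the compact completion. This is the situation of [11].

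*Gaussian labels* are $Y_i=m(X_i)+\sigma\xi_i$, where $\sigma>0$ is fixed and the $\xi_i$ are i.i.d. standard normal, independent of the process. For $P_u=N(u,\sigma^2I)$, an event $A$, and a Borel function $0\le\phi\le1$, the Cauchy–Schwarz and Pinsker inequalities give

$$P_v(A)\ge e^{-|u-v|^2/\sigma^2}P_u(A)^2,\qquad |E_u\phi-E_v\phi|\le\frac{|u-v|}{\sigma}.\tag{1}$$

We will use the estimator of [11] with a metric $\rho_n$ that may change with $n$ but does not depend on the labels. Let $d_n(k)$ be the $k$th smallest of the distances $\rho_n(x_i,x_n)$, $i<n$, and let $k_n$ be the least minimizer of $1/k+d_n(k)$. The *NN estimator* averages the labels of the $k_n$ nearest points, with points tied at the last distance sharing the remaining weight equally. We set $\hat m_1=0$. For a fixed metric this estimator is symmetric. The following lemma is a slight extension of the argument in [11].

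*Lemma 1:* Suppose that $\rho_n\to\rho$ uniformly, that $S=\{x_1,x_2,\ldots\}$ is $\rho$-totally bounded, and that $m$ is uniformly $\rho$-continuous on $S$. Under (A0) and (A1), the NN estimator has $R_n\to0$ along this sequence.

*Proof:* Let $\eta_n=\sup|\rho_n-\rho|$. Partition $S$ into $N(r)$ sets of $\rho$-diameter at most $r$. For all but at most $kN(r)$ values of $n$, the point $x_n$ has $k$ predecessors in its own set, and then

$$J_n:=1/k_n+d_n(k_n)\le 1/k+r+\eta_n.\tag{2}$$

Hence $J_n\to0$. The weights sum to one, are at most $1/k_n$, and vanish beyond $\rho$-distance $J_n+\eta_n$. If $\omega$ is the modulus of continuity of $m$ on $S$, it follows that

$$R_n\le\kappa J_n+\omega(J_n+\eta_n)^2,\tag{3}$$

which tends to zero. □

## III. A Converse for Symmetric Estimators

A *list* is a finite, possibly empty, sequence of points, and $ED$ denotes the list $E$ followed by $D$. Fix an estimator and $\epsilon>0$. For any real function $f$, let

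$$\mathrm{err}_f(E,x)=\Pr(|\hat m(x)-f(x)|>\epsilon),$$

where the past sample is $E$ with Gaussian labels generated from $f$. Along an infinite sequence, write $W_n=\{|\hat m_n(x_n)-f(x_n)|>\epsilon\}$.

The next lemma says that if boundedly many new observations can always lead an estimator to accept a rival function, then noise will sometimes do so too.

*Lemma 2:* Let $f:\mathcal X\to[-B,B]$, $S\subset\mathcal X$, and $c<\infty$. Suppose that for every list $E$ in $S$ and every $\eta>0$ there are $g:\mathcal X\to[-B,B]$, a list $D$ in $S$ of length at most $c$, and $z\in S$ with

$$|g-f|\le\eta\ \text{ on }E,\qquad |g(z)-f(z)|>2\epsilon,\qquad \mathrm{err}_g(ED,z)\le\tfrac12.\tag{4}$$

Then there is a deterministic sequence along which, for Gaussian labels from $f$,

$$\limsup_n\Pr(W_n)>0\quad\text{and}\quad\Pr(W_n\text{ infinitely often})\ge\tfrac12.\tag{5}$$

*Proof:* Let $E_1$ be empty. Given $E_j$, choose $g_j,D_j,z_j$ as in (4), with $\eta$ so small that the vectors of values of $g_j$ and $f$ on $E_j$ are within Euclidean distance $\sigma/j$. Put $E_{j+1}=E_jD_jz_j$. These lists define an infinite sequence.

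Let $A_j$ be the event that the estimate at $z_j$, made from $E_jD_j$, is within $\epsilon$ of $g_j(z_j)$. On $A_j$, it differs from $f(z_j)$ by more than $\epsilon$.

Let $\mathcal F_j$ be generated by the labels of $E_j$, so that $A_j\in\mathcal F_{j+1}$. Let $q_j$ be the following function of those labels: the probability of $A_j$ when they are held fixed and the labels of $D_j$ are generated from $g_j$. By (4), $E_{g_j}q_j\ge1/2$. With $\gamma=e^{-4B^2c/\sigma^2}$, the inequalities (1) give

$$\Pr\nolimits_f(A_j|\mathcal F_j)\ge\gamma q_j^2,\qquad E_fq_j\ge\tfrac12-\tfrac1j.$$

By Jensen's inequality, $\liminf_j\Pr_f(A_j)\ge\gamma/4$. This proves the first part of (5).

By Fatou's lemma, $E_f\limsup_jq_j\ge1/2$. Since $0\le q_j\le1$, the event $\{\limsup_jq_j>0\}$ has probability at least $1/2$. On this event, $\sum_j\Pr_f(A_j|\mathcal F_j)=\infty$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $A_j$ occur a.s. on the set where this sum diverges. □

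*Theorem 1:* Suppose $\mathcal M$ is not separable in the supremum norm. Then there is $\epsilon>0$, depending only on $\mathcal M$, with the following property. For every $\sigma>0$ and every symmetric estimator, there are $f\in\mathcal M$ and a deterministic sequence for which (5) holds with Gaussian labels.

*Proof:* If maximal $1/k$-separated subsets of $\mathcal M$ were countable for all $k$, their union would be a countable dense set. Hence there are $\epsilon>0$ and an uncountable $G\subset\mathcal M$ with $\|g-g'\|>4\epsilon$ for distinct $g,g'\in G$.

Adapting an idea of Blum and Blum [4], say that a list $D$ *locks* $g$ if $\mathrm{err}_g(DE,x)\le1/2$ for every list $E$ and every $x$. Suppose no list locks some $f\in G$. Then any list can be extended by a list $E$ and a point $x$ at which the error probability exceeds $1/2$. Repeating this gives a sequence with $\Pr(W_n)>1/2$ infinitely often, and (5) follows from Fatou's lemma.

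We may therefore assume that each $g\in G$ has a locking list $D_g$. By symmetry,

$$\mathrm{err}_g(ED_g,x)=\mathrm{err}_g(D_gE,x)\le\tfrac12\quad\text{for all }E,x.\tag{6}$$

Passing to an uncountable subset of $G$, assume that all $D_g$ have the same length $c$ and that all $\|g\|\le B$.

A *box over* $S\subset\mathcal X$ is a set of functions specified by finitely many conditions $a_i<g(s_i)<b_i$, possibly none, with $s_i\in S$ and rational $a_i,b_i$. There are countable sets $G_0\subset G$ and $S\subset\mathcal X$ such that

a) $D_g$ is a list in $S$ for every $g\in G_0$;

b) any two distinct members of $G_0$ differ by more than $4\epsilon$ at some point of $S$;

c) every box $U$ over $S$ satisfies $|U\cap G_0|\ge\min\{2,|U\cap G|\}$.

To obtain them, start from empty sets. Alternately enlarge $G_0$ to satisfy c) for the current $S$, and enlarge $S$ to satisfy a) and b) for the current $G_0$. Each step adds countably many elements. The unions over all steps have the three properties, because each box involves only finitely many points.

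Choose $f\in G\setminus G_0$. Given a list $E$ in $S$ and $\eta>0$, take a box $U$ over $S$ that contains $f$ and whose members are within $\eta$ of $f$ on $E$. By c), $U$ contains a member of $G_0$. This member is not $f$, so $U$ contains two members of $G$. By c) again, it contains two members of $G_0$. By b), one of them, say $g$, satisfies $|g(z)-f(z)|>2\epsilon$ at some $z\in S$. Together with a) and (6), this is (4) with $D=D_g$. Lemma 2 completes the proof. □

*Corollary 1:* The following are equivalent:

i) some symmetric estimator is consistent for $\mathcal M$;

ii) $\mathcal M$ is separable in the supremum norm;

iii) all members of $\mathcal M$ are uniformly continuous in one totally bounded metric on $\mathcal X$.

*Proof:* Since $R_n\ge\epsilon^2\Pr(W_n)$, Theorem 1 shows that i) implies ii). If $f_1,f_2,\ldots$ are dense in $\mathcal M$, put

$$\rho(x,y)=\sum_l2^{-l}\min\{1,|f_l(x)-f_l(y)|\}.\tag{7}$$

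This metric is totally bounded because each $f_l$ is bounded. The $f_l$ and their uniform limits are uniformly continuous in it, which gives iii). Finally, iii) implies i) by Lemma 1. □

The Euclidean estimators of [11] are also shift invariant. For such estimators, ordinary continuity is necessary one function at a time.

*Corollary 2:* Let $m$ be a bounded Borel function on $\mathbb R^d$. Suppose a symmetric shift-invariant estimator, possibly designed for this $m$, has $R_n\to0$ for Gaussian labels along every bounded deterministic sequence. Then $m$ is continuous everywhere.

*Proof:* Let $m_t=m(\cdot+t)$, and let $B_r$ be the closed ball of radius $r$ about the origin. By shift invariance, the hypothesis holds for every $m_t$. By Theorem 1, the class $\{m_t:t\in B_1\}$ has a countable subset $\{m_{t_j}\}$ that is dense in the supremum norm over $B_{r+1}$. For any $\epsilon>0$, the sets

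$$T_j=\Big\{t\in B_1:\sup_{x\in B_{r+1}}|m_t(x)-m_{t_j}(x)|\le\epsilon\Big\}$$

cover $B_1$. They are Lebesgue measurable, since their complements in $B_1$ are projections of Borel sets. One of them has positive measure, and by Steinhaus's theorem its difference set contains a neighborhood of zero. Thus every sufficiently small $h$ equals $t-s$ with $s,t$ in this $T_j$. For $y\in B_r$,

$$|m(y+h)-m(y)|=|m_t(y-s)-m_s(y-s)|\le2\epsilon.\qquad\square$$

## IV. An Order-Dependent Nearest Neighbor Estimator

By Theorem 1, no symmetric estimator is consistent even for the indicators of single points of $[0,1]$. We now let the early sampling points shape the metric.

A *dictionary* is a sequence of bounded Borel functions $e_j(a;x)$, with $a\in\mathcal X^{r_j}$, $r_j\ge0$, and $x\in\mathcal X$. It *covers* $\mathcal M$ if, for every $m\in\mathcal M$, every nonempty countable $S\subset\mathcal X$, and every $\epsilon>0$, there are $j$ and $a\in S^{r_j}$ with

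$$\sup_{x\in S}|m(x)-e_j(a;x)|\le\epsilon.\tag{8}$$

Fix any positive integers $t_1<t_2<\cdots$. Let $\mathcal E_l$ be the finite set of functions $e_j(a;\cdot)$ with $j\le l$ and with the entries of $a$ taken from $X_1,\ldots,X_{t_l}$. Define

$$\rho_n(x,y)=\sum_{l:\,t_l<n}2^{-l}\min\Big\{1,\max_{e\in\mathcal E_l}|e(x)-e(y)|\Big\}.\tag{9}$$

This metric uses no labels. Of the order, it uses only the epoch $(t_{l-1},t_l]$ in which each point arrived, and the epochs may grow as fast as we please.

*Theorem 2:* The following are equivalent:

i) some estimator is consistent for $\mathcal M$;

ii) for Gaussian labels, some estimator has $R_n\to0$ a.s. for every $m\in\mathcal M$ and every i.i.d. process;

iii) for Gaussian labels, some estimator has $\liminf_nR_n=0$ for every $m\in\mathcal M$ and every deterministic sequence;

iv) some dictionary covers $\mathcal M$.

For any such dictionary, the NN estimator with the metrics (9) is consistent for $\mathcal M$.

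Condition iii) follows from consistency in time average. In the proof, the device of describing a target by the points at which a learner errs comes from [1], [7]. Making an i.i.d. sample follow a prescribed path through rapidly decreasing atoms is also a known device; see, e.g., [5].

*Proof:* Assume iv), and fix a sequence with range $S$. The metrics (9) converge uniformly to a metric $\rho$, which is totally bounded because each $\mathcal E_l$ is a finite set of bounded functions. For $m\in\mathcal M$ and $0<\epsilon<1$, the approximant in (8) belongs to some $\mathcal E_l$. Hence, for $x,y\in S$, the inequality $\rho(x,y)<2^{-l}\epsilon$ implies $|m(x)-m(y)|\le3\epsilon$. Lemma 1 gives the last assertion, and so i). Clearly i) implies ii) and iii).

It remains to derive iv) from ii) or iii). We introduce indices $I_1,I_2,\ldots$, independent of the noise. Under iii), put $I_i=i$. Under ii), take them i.i.d. with $\Pr(I_i\ge j)=2^{-j(j-1)/2}$ for $j\ge1$. Let $\tau_n$ be the first $i$ with $I_i=n$, and let $\Omega=\{\tau_1<\tau_2<\cdots\}$. In the first case $\Pr(\Omega)=1$. In the second, $\Pr(\Omega)=\prod_{j\ge1}(1-2^{-j})>0$.

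Write $[\cdot]_B$ for truncation to $[-B,B]$. For positive integers $B,n$ and $v\in\mathbb R^{n-1}$, define

$$p_{B,n}(x_1,\ldots,x_n;v)=E\Big[\big[\hat m_{\tau_n}\big(x_n;(x_{I_i},v_{I_i}+\sigma\xi_i)_{i<\tau_n}\big)\big]_B\,\Big|\,\Omega\Big].$$

This is well defined, since on $\Omega$ only indices below $n$ occur before $\tau_n$. It is bounded and Borel. By (1), changing $v$ to $v'$ changes it by at most

$$2B\,E\big[\min\{1,\sqrt{\tau_n}\,|v-v'|/\sigma\}\,\big|\,\Omega\big].$$

It is therefore continuous in $v$, uniformly in the points. Take as dictionary all the functions $p_{B,n}(\cdot\,;v)$ with rational $v$.

Let $m\in\mathcal M$ and $B\ge\|m\|$. For any infinite sequence $x_1,x_2,\ldots$, Jensen's inequality gives

$$\big|p_{B,n}\big(x_1,\ldots,x_n;(m(x_i))_{i<n}\big)-m(x_n)\big|\le E\big[\min\{2B,\sqrt{R_{\tau_n}}\}\,\big|\,\Omega\big],\tag{10}$$

where the risks refer to the process $X_i=x_{I_i}$. Under iii), the right side has lower limit zero. Under ii), the process is i.i.d., so the right side tends to zero by dominated convergence.

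Now fix $S$ and $\epsilon$. Starting from the empty list, append a point $x_n\in S$ for which the left side of (10) exceeds $\epsilon/2$, for as long as one exists. By the preceding paragraph, this procedure stops, say at $a=(x_1,\ldots,x_{n-1})$. Then $p_{B,n}(a,\cdot\,;(m(x_i))_{i<n})$ is within $\epsilon/2$ of $m$ throughout $S$. Replacing the values $m(x_i)$ by sufficiently close rationals gives (8). □

The next result shows that symmetry cannot be omitted from either corollary of Section III.

*Theorem 3:* Fix a Borel subgroup $\Gamma$ of $\mathbb R^d$. There is a shift-invariant NN estimator, depending only on $\Gamma$, that has $R_n\to0$ under (A0) and (A1) along every bounded sequence, for every regression function

$$m(x)=\Psi\big(x,1_{V_1}(x),\ldots,1_{V_q}(x)\big).$$

Here $q$ is arbitrary, $\Psi$ is bounded and continuous, and each $V_i$ is a coset of $\Gamma$ or the zero set of a polynomial of any degree.

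*Proof:* Let $w_k(x)$ be the vector of all monomials of degree at most $k$. Take the dictionary consisting of $1\{x-a\in\Gamma\}$ and the functions

$$1\big\{w_k(x)\in\operatorname{span}(w_k(a_1),\ldots,w_k(a_r))\big\},\qquad k,r\ge0.$$

The latter indicates that every polynomial of degree at most $k$ vanishing at all the $a_i$ also vanishes at $x$. Thus all these functions are unchanged by a common shift of their arguments. The case $r=0$ gives the zero function.

Let $S$ be the range of a bounded sequence. If $V$ is the zero set of a polynomial of degree at most $k$, choose $a_1,\ldots,a_r\in S\cap V$ whose vectors span the same space as $w_k(S\cap V)$. The corresponding dictionary function equals $1_V$ on $S$. If $V$ is a coset, the same holds for $1\{x-a\in\Gamma\}$ with $a\in S\cap V$, or for the zero function if $S\cap V$ is empty.

Use the metrics $|x-y|+\rho_n(x,y)$, with $\rho_n$ from (9). They converge uniformly, and $S$ is totally bounded in the limit metric. Points of $S$ that are sufficiently close in this metric belong to the same sets $V_i$ and are close in Euclidean distance. Hence $m$ is uniformly continuous on $S$, and Lemma 1 applies. □

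With $\Gamma=\mathbb Q^d$, the class in Theorem 3 includes functions that are nowhere continuous.

## V. Limits on the Gain From Order

The discontinuities in Theorem 3 can be removed by changing $m$ on a null set. This is a general fact.

*Theorem 4:* Suppose some estimator is consistent for $\mathcal M$, and let $\nu$ be a Borel probability measure on $\mathcal X$. There is one totally bounded metric in which each $m\in\mathcal M$ is uniformly continuous after deletion of a $\nu$-null set, which may depend on $m$.

*Proof:* We first show that $\mathcal M$ is separable in $L^\infty(\nu)$. Otherwise there are $\epsilon>0$ and an uncountable $G\subset\mathcal M$ with $\nu(|f-g|>2\epsilon)>0$ for distinct $f,g\in G$. Let the $X_n$ be i.i.d. with law $\nu$, and take a dictionary from Theorem 2. For each $f\in G$, the countably many events

$$A(f,j,\mathbf i)=\Big\{\sup_n\big|f(X_n)-e_j(X_{i_1},\ldots,X_{i_{r_j}};X_n)\big|\le\epsilon\Big\}$$

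cover the sample space. Hence some pair $(j,\mathbf i)$ gives positive probability for uncountably many $f$. For distinct $f,g$, these events have null intersection, because a.s. some $X_n$ satisfies $|f(X_n)-g(X_n)|>2\epsilon$. A probability space cannot contain uncountably many such events.

Now take $f_1,f_2,\ldots\in\mathcal M$ dense for the $L^\infty(\nu)$ norm, and use (7). Each $m\in\mathcal M$ is, outside a null set, a uniform limit of functions $f_l$. □

*Corollary 3:* Let $m$ be a bounded Borel function on $\mathbb R^d$. Suppose a shift-invariant estimator has $R_n\to0$ a.s. for Gaussian labels, either along every bounded deterministic sequence or along every i.i.d. process with bounded support. Then $m$ equals a continuous function Lebesgue almost everywhere.

*Proof:* By Theorems 2 and 4, $\{m_t:t\in B_1\}$ is separable in $L^\infty(B_{r+1})$. Repeat the proof of Corollary 2 with essential suprema. The sets $T_j$ are now measurable by Fubini's theorem, and we obtain $\|m_h-m\|_{L^\infty(B_r)}\to0$ as $h\to0$. The averages of $m$ over balls of radius $\delta$ are continuous functions of the center. They therefore converge to $m$ in $L^\infty(B_r)$ as $\delta\to0$, and are uniformly Cauchy on $B_r$. Since $r$ is arbitrary, the result follows. □

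Although rates in $n$ are unavailable for arbitrary processes [11], one can ask for a bound on the *number* of inaccurate estimates. For the existence of such a bound, order is of no help.

*Theorem 5:* Suppose $\|m\|\le B$ for all $m\in\mathcal M$, and let the labels be Gaussian. The following are equivalent:

i) there are an estimator and finite numbers $L(\delta)$ such that $|\{n:R_n>\delta\}|\le L(\delta)$ for every $\delta>0$, every $m\in\mathcal M$, and every deterministic sequence;

ii) $\mathcal M$ is totally bounded in the supremum norm.

Under ii), the NN estimator with a fixed metric satisfies i).

*Proof:* Under ii), put $\rho(x,y)=\sup_{m\in\mathcal M}|m(x)-m(y)|$. This is a uniform limit of metrics defined in the same way by finite subsets of $\mathcal M$, so it is Borel and totally bounded. Every $m\in\mathcal M$ is $1$-Lipschitz in it. Then (2) and (3), with $\eta_n=0$ and $\kappa\le B^2+\sigma^2$, give i).

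Suppose i) holds and ii) fails. Take $\epsilon>0$ and an infinite $G\subset\mathcal M$ whose members are more than $4\epsilon$ apart. By compactness of $[-B,B]^{\mathcal X}$, there is a function $f$, not necessarily in $\mathcal M$, such that every box containing $f$ contains infinitely many members of $G$. At most one member of $G$ is within $2\epsilon$ of $f$. So for every list $E$ and $\eta>0$, some $g\in G$ and $z$ satisfy the first two conditions of (4).

Starting from $E$, append points at which $\mathrm{err}_g>1/2$ for as long as possible. Each has risk greater than $\epsilon^2/2$ under $g$, so the procedure stops after at most $c=L(\epsilon^2/2)$ steps. The appended list $D$ satisfies the third condition of (4).

Lemma 2, with $S=\mathcal X$, gives a sequence and $\beta>0$ such that $\mathrm{err}_f>\beta$ at infinitely many times. By (1) and Fatou's lemma, $\mathrm{err}_f(E,x)$ is lower semicontinuous in the values of $f$ on $E$ and at $x$. Hence, for any finitely many of these times, some $h\in G$ has $\mathrm{err}_h>\beta$ at all of them. Taking more than $L(\epsilon^2\beta)$ times contradicts i). □

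## VI. Remarks

Theorem 1 applies to posterior means under a fixed prior, to penalized least squares, and to symmetric methods tuned by leave-one-out cross-validation, provided ties are resolved symmetrically. Point indicators show what these methods lack. A rarely visited exceptional point is hidden among many ordinary points visited equally often. It can be singled out only because its first visit stays at a fixed time.

The first quantity in (5) has no positive lower bound independent of the estimator. For point indicators, average the labels at earlier copies of $X_n$ if there are at least $k$ of them, and output zero otherwise. This symmetric rule has $\limsup_nR_n\le\kappa/k$. Thus the limiting risk can be made arbitrarily small, but not zero. The constants $\epsilon$ and $1/2$ in the second part of (5) do not depend on the estimator.

Noise is essential. With exact labels, a symmetric rule learns a point indicator with at most one mistake. Gaussian noise, however, enters Theorem 1 only through (1). Those inequalities also hold for $\pm1$ labels with means in $[-b,b]$, $b<1$, on taking $\sigma^2=1-b^2$. The theorem therefore holds for such labels as well.

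The failure of symmetric estimators is not due only to repeated points. Suppose one were consistent for the indicators of vertical lines in $[0,1]^2$ along all sequences of distinct points. Given a sequence in $[0,1]$, attach independent uniform second coordinates, truncate the estimate to $[0,1]$, and average over those coordinates. By Jensen's inequality and dominated convergence, this would give a symmetric estimator consistent for point indicators, contrary to Theorem 1.
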